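\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{fact}{Fact}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ad}{\mathcal{A}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\GIn}{\Gamma^{\mathrm{In}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator*{\avg}{avg}

\title{The minimal size of an approximate description of the linear rank cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ingleton-LP bound for linear network codes replaces the cone of rank functions of $n$ subspaces by an outer bound with about $6^n/4$ inequalities. This paper shows that the smallest outer bound whose error is at most $n^{-5}$ times the total rank has size $2^{2^{\Theta(n)}}$. The lower bound holds over each finite field and over all fields together. It applies to all linear and semidefinite programs, with any number of auxiliary variables. For large $n$, every bound of size at most $2^{2^{n/150}}$ also fails on some network with $n$ sources and coded links and exponentially many sinks: it underestimates, by an exponential factor, the capacity that linear codes need on direct links to the sinks. A weaker lower bound is proved for linear programs that approximate the set of entropy functions.
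\end{abstract}

\section{Introduction}

In network coding~\cite{ACLY,LYC}, a relay may transmit any function of the packets it has received. For one multicast session, the achievable rates are given by minimum cuts and linear codes attain them. With several sessions both statements fail~\cite{DFZ05}, and even the region achieved by linear codes is in general known only through bounds.

The usual outer bounds follow one recipe. The $n$ source and link messages of a linear code determine $n$ subspaces, whose rank function satisfies linear constraints read off from the network. These constraints are then solved over a tractable set containing the cone $\Lambda_n$ of all rank functions. This cone is defined in Section~\ref{sec:two}. Taking the polymatroids gives the LP bound~\cite{Yeung}, and adding the Ingleton inequalities gives the Ingleton-LP bound~\cite{CG}. Guill\'e, Chan and Grant~\cite{GCG} found the minimal description of the latter. It has about $6^n/4$ inequalities, a number polynomial in the dimension $2^n-1$.

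The Ingleton inequalities describe $\Lambda_4$~\cite{HRSV} but not $\Lambda_5$~\cite{DFZ09}, and new inequalities appear for every $n$~\cite{Kinser}. Tighter bounds are obtained by adding such inequalities, or by adjoining auxiliary variables such as common informations~\cite{FKMP}. No finite list is exact: Sun~\cite{Sun} proved that $\Lambda_n$ is not semialgebraic for $n\ge20$. Moreover, validity of linear rank inequalities is undecidable~\cite{Und1,Und2}, and linear images of these cones can be very general~\cite{Chen}.

These results concern the exact cone. For computing capacity a small error is acceptable, and for fixed $n$ an error $\varepsilon$ is attained with polynomially many inequalities in $1/\varepsilon$. What matters is then the growth in $n$. Could better inequalities give a bound of size $2^{O(n)}$, like the Ingleton-LP bound, with polynomially small error? The closest earlier obstructions known to us apply to particular families, namely the basic inequalities in index coding~\cite{BKL} and inequalities on a bounded number of variables in secret sharing~\cite{BO,MPY}.

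The purpose of this paper is to answer the question for all families at once. Theorem~\ref{thm:main} in Section~\ref{sec:three} shows that error $n^{-5}$, relative to the total rank, requires size $2^{2^{\Omega(n)}}$, even for semidefinite programs with auxiliary variables. Up to the constant in the upper exponent, nothing is better than placing one inequality at each point of a grid. Section~\ref{sec:five} gives a consequence for networks with exponentially many sinks, and a weaker bound for entropy functions.

The proof stores a table of exponential length in $n$ subspaces, and requires the table to be a word of a certain code. A random codeword looks uniform on any $2^{\Omega(n)}$ positions. Yet one coset of the code is far from the code, even when symbols are replaced by matrices and distance is measured by rank. This gives a large family of linear rank inequalities, and a recent theorem of Pelleriti and Pokutta~\cite{PP} shows that no small program approximately implies them all. Other borrowed ideas are credited where they are used.

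\section{Rank Functions and Outer Bounds}\label{sec:two}

Let $\N$ be a set of $n$ elements, and let $\mathcal{F}_n$ be the space of real functions $h$ on the subsets of $\N$ with $h(\emptyset)=0$. We write unions by juxtaposition, and put
\begin{align*}
h(A|B)&=h(AB)-h(B),\\
I_h(A;B|C)&=h(A|C)-h(A|BC).
\end{align*}
The indicator of a statement is $\one[\cdot]$, and $\avg$ denotes a uniform average. Logarithms are to base $2$.

\begin{definition}[Linear rank cone]
A \emph{rank function} over a field $\F$ is a function $h(A)=\dim\sum_{i\in A}V_i$, where the $V_i$ are subspaces of a finite-dimensional space over $\F$. These functions generate a closed convex cone $\Lambda_n(\F)$. The closed convex cone generated by the rank functions over all fields is $\Lambda_n$.
\end{definition}

Let $\GIn_n$ be the cone defined by the $16^n$ Ingleton inequalities
\[
I_h(A;B)\le I_h(A;B|C)+I_h(A;B|D)+I_h(C;D),
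\]
where $A,B,C,D\subseteq\N$. They include the basic (Shannon) inequalities~\cite{GCG}, and $\Lambda_n\subseteq\GIn_n$.

\begin{definition}[Size]
A set $K\subseteq\mathcal{F}_n$ has \emph{size at most} $s$ if
\[
K=\{h:\ \mathcal{L}(h,w)\succeq0,\ \mathcal{E}(h,w)=0\text{ for some }w\}.
\]
Here $w$ is a real vector of any length, $\mathcal{L}$ and $\mathcal{E}$ are affine maps, and $\mathcal{L}$ takes values in the real symmetric $s\times s$ matrices. If $\mathcal{L}$ is diagonal, $K$ is given by a \emph{linear program with $s$ inequalities}.
\end{definition}

Thus equations are free, and adding a linear inequality raises the size by at most one.

\begin{definition}[Accuracy]
A set $K$ is \emph{$\varepsilon$-accurate for} a cone $\Lambda$ if for every $h\in K\cap\GIn_n$ there is $h'\in\Lambda$ with
\[
|h(A)-h'(A)|\le\varepsilon\,h(\N)\quad\text{for all }A\subseteq\N .
\]
For a prime $p$, let $s_p(n,\varepsilon)$ be the least size of a set that contains $\Lambda_n(\F_p)$ and is $\varepsilon$-accurate for $\Lambda_n$.
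\end{definition}

The Ingleton inequalities are therefore supplied at no cost. Every field $\F$ of characteristic $p$ satisfies $\Lambda_n(\F_p)\subseteq\Lambda_n(\F)\subseteq\Lambda_n$. Hence a lower bound on $s_p(n,\varepsilon)$ applies to outer bounds for $\Lambda_n(\F)$ and to outer bounds for $\Lambda_n$.

\begin{proposition}\label{prop:grid}
Every closed convex cone $\Lambda\subseteq\mathcal{F}_n$ is contained in a cone that is $\varepsilon$-accurate for $\Lambda$ and is defined by at most $(2+1/\varepsilon)^{2^n}$ linear inequalities.
\end{proposition}
\begin{IEEEproof}
Cover the unit cube of $\mathcal{F}_n$ by at most $(2+1/\varepsilon)^{2^n}$ closed cubes of side $\varepsilon$. For each small cube that misses $\Lambda$, choose a linear form that is nonnegative on $\Lambda$ and negative on that cube. Suppose $h\in\GIn_n$ satisfies all these inequalities and $h(\N)=1$. Then $h$ lies in a small cube, and this cube meets $\Lambda$. The general case follows by scaling.
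\end{IEEEproof}

\section{Linear rank inequalities:\\Properties and the minimal size}\label{sec:three}

Fix a prime $p$ and an integer $m\ge2$. The elements of $\Ad=\{0,1\}^m$ are called \emph{addresses}, and two of them are named $[0]$ and $[1]$. Consider a ground set of $6m+2$ elements
\[
S,\ R,\ X_{ij\sigma}\qquad(1\le i\le3,\ 1\le j\le m,\ \sigma\in\{0,1\}).
\]
Let $X^i$ be the set of all $X_{ij\sigma}$ with first index $i$. For an address $\alpha$ and a triple of addresses $e=(e_1,e_2,e_3)$, put
\[
X^i_\alpha=\{X_{ij\alpha_j}:1\le j\le m\},\qquad X_e=X^1_{e_1}X^2_{e_2}X^3_{e_3}.
\]

\begin{definition}[Table terms]
Let $e^0=([0],[0],[0])$ and $e^*=([1],[0],[0])$. Define the linear forms
\begin{align*}
\delta(h;e)&=\sum_{i=1}^3\bigl(I_h(S;X^i_{e_i})+h(X^i|S)\bigr)\\
&\qquad-h(X^1X^2X^3|S),\\
D(h;e)&=h(R|X_e)+\delta(h;e),\\
E(h;\alpha,\beta,\gamma)&=D(h;\alpha,\beta,\gamma)+D(h;\beta,\beta,[0])\\
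&\qquad+D(h;\gamma,[0],\gamma)+D(h;e^0),\\
E^*(h)&=h(S|X_{e^*}R)+\delta(h;e^*)+D(h;e^0).
\end{align*}
\end{definition}

All these forms are nonnegative on polymatroids. The term $E(h;\alpha,\beta,\gamma)$ will measure the failure of the equation ``entry $\alpha$ equals entry $\beta$ plus entry $\gamma$''.

The first property stores a table of length $2^m$ with total rank only $O(m)$. The matrix identity behind it is a linear form of Potechin's amortized branching program~\cite{Potechin}. Applebaum and Arkis~\cite{AA} used a similar amortization in secret sharing.

\begin{property}[Storing a table]\label{prop:store}
Let $Y:\Ad\to\F_p$ satisfy $Y([0])=0$ and $Y([1])=1$. There is $h\in\Lambda_{6m+2}(\F_p)$ with
\[
h(S)=h(R)=1,\quad h(\N)=12m+1,\quad E^*(h)=0,
\]
such that for every $e=(\alpha,\beta,\gamma)$,
\[
E(h;e)=h(R|X_e)=\one[Y(\alpha)\ne Y(\beta)+Y(\gamma)].
\]
\end{property}
\begin{IEEEproof}
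Let $V$ be a space over $\F_p$ with one basis vector $v_G$ for each function $G:\Ad\to\F_p$. Let $G^j$ be $G$ composed with the flip of the $j$th bit. Define operators on $V$ by
\[
Q_jv_G=v_{G^j},\quad \Theta v_G=G(0^m)v_G,\quad N_Yv_G=v_{G+Y}.
\]
The $Q_j$ are commuting involutions. With $Q^\alpha=\prod_jQ_j^{\alpha_j}$, we have $Q^\alpha\Theta Q^\alpha v_G=G(\alpha)v_G$. Consequently,
\[
N_Y^{-1}Q^\alpha\Theta Q^\alpha N_Y-Q^\alpha\Theta Q^\alpha=Y(\alpha)I .
\]
Let $Q_j$ and $\Theta$ act on both components of $V^2$. Put $B_Yv=(N_Yv,v)$ and $C_Y(v,v')=N_Y^{-1}v-v'$. Then for every function $Y:\Ad\to\F_p$,
\begin{equation}\label{eq:bp}
C_YQ^\alpha\Theta Q^\alpha B_Y=Y(\alpha)I .
\end{equation}

Put $Y_1=Y$ and $Y_2=Y_3=-Y$. Take independent uniform random vectors $S\in V$ and $t_{i,l}\in V^2$, for $1\le i\le3$ and $1\le l\le2m$. Write $T_i=(t_{i,1},\dots,t_{i,2m})$. Let $u_{i,1}=B_{Y_i}S$ and $u_{i,m+1}=\Theta t_{i,m}$, and let $u_{i,l}=t_{i,l-1}$ for all other $l$. Define
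\begin{align*}
X_{ij\sigma}&=\bigl(t_{i,j}-Q_j^\sigma u_{i,j},\ t_{i,m+j}-Q_j^\sigma u_{i,m+j}\bigr),\\
R_i&=C_{Y_i}t_{i,2m},\qquad R=R_1+R_2+R_3 .
\end{align*}
Let $h$ be the entropy function of $S$, $R$ and the $X_{ij\sigma}$, divided by $\log|V|$. All these variables are linear functions of one uniform vector, so $h$ is a multiple of a rank function over $\F_p$. Since $C_{Y_1}$ is onto, $h(R)=1$.

For fixed $S$, the map $T_i\mapsto X^i_\alpha$ is block triangular with identity diagonal. Thus $(S,X_e)$ is an invertible linear function of $(S,T_1,T_2,T_3)$. In particular $h(\N)=12m+1$, and $S$ is independent of $X_e$. Each $X^i$ is a function of $(S,T_i)$, so the $X^i$ are conditionally independent given $S$. Hence $\delta(h;e)=0$.

If $X^i_\alpha=0$, then $t_{i,2m}=Q^\alpha\Theta Q^\alpha B_{Y_i}S$. By~\eqref{eq:bp},
\begin{equation}\label{eq:reveal}
R_i=Y_i(\alpha)S+(\text{a linear function of }X^i_\alpha).
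\end{equation}
Given $X_e$, the variable $R$ is therefore equivalent to $(Y(\alpha)-Y(\beta)-Y(\gamma))S$. The coefficient is $0$ for the triples $(\beta,\beta,[0])$, $(\gamma,[0],\gamma)$ and $e^0$, and it is $1$ for $e^*$. The remaining claims follow.
\end{IEEEproof}

Conversely, any subspaces define a table whose entries are linear maps.

\begin{property}[Reading a table]\label{prop:read}
Let $h$ be a rank function over any field. There are linear maps $M_\alpha$ $(\alpha\in\Ad)$ from the subspace $R$ to the subspace $S$, with $M_{[0]}=0$, such that for all $\alpha,\beta,\gamma$,
\begin{align}
\rk(M_\alpha-M_\beta-M_\gamma)&\le E(h;\alpha,\beta,\gamma),\label{eq:read1}\\
\rk M_{[1]}&\ge h(S)-E^*(h).\label{eq:read2}
\end{align}
\end{property}
\begin{IEEEproof}
Identify each set of elements with the sum of its subspaces, in an ambient space $W$. Let $\pi:W\to S$ be a projection, and denote images in $W/S$ by a bar. Choose $V_i\subseteq\bar X^i$ with
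\[
V_1\oplus V_2\oplus V_3=\bar X^1+\bar X^2+\bar X^3 .
\]
If $c_i$ is the codimension of $V_i$ in $\bar X^i$, then
\[
c_1+c_2+c_3=\sum_ih(X^i|S)-h(X^1X^2X^3|S).
\]
Let $\pi_i:W/S\to V_i$ be a projection that vanishes on the other two summands.

The subspace $\{x\in X^i_\alpha:\bar x\in V_i\}$ contains $X^i_\alpha\cap S$. Let $W_{i,\alpha}$ be a complement of $X^i_\alpha\cap S$ in it. Then $W_{i,\alpha}$ has codimension at most $c_i+I_h(S;X^i_\alpha)$ in $X^i_\alpha$, and $x\mapsto\bar x$ is injective on it. So there is a linear map $L_{i,\alpha}:V_i\to S$ with $L_{i,\alpha}\bar x=-\pi x$ for $x\in W_{i,\alpha}$. For a triple $e$, define
\begin{equation}\label{eq:proj}
\Pi_ex=\pi x+\sum_{i=1}^3L_{i,e_i}\pi_i\bar x .
\end{equation}
This map is the identity on $S$ and vanishes on each $W_{i,e_i}$. Hence $\dim\Pi_eX_e\le\delta(h;e)$.

Let $A_e$ be the restriction of $\Pi_e$ to $R$. The space $\Pi_e(X_e+R)$ has dimension at most $\delta(h;e)+h(R|X_e)$, and it contains $S\cap(X_e+R)$. Therefore
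\begin{equation}\label{eq:twosided}
h(S)-h(S|X_eR)-\delta(h;e)\le\rk A_e\le D(h;e).
\end{equation}
Put $M_\alpha=A_{(\alpha,[0],[0])}-A_{e^0}$. Each term of~\eqref{eq:proj} depends on at most one entry of $e$, so
\begin{multline*}
M_\alpha-M_\beta-M_\gamma\\
=A_{(\alpha,\beta,\gamma)}-A_{(\beta,\beta,[0])}-A_{(\gamma,[0],\gamma)}+A_{e^0}.
\end{multline*}
Both claims now follow from~\eqref{eq:twosided} and the subadditivity of rank.
\end{IEEEproof}

We next construct the code. Let $r\ge3$ be odd, let $a$ be the least power of $p$ with $a\ge3r^2$, and put
\[
q=a^r,\qquad k=a^2,\qquad Z=\F_{q^3}.
\]
All finite fields are taken in one algebraic closure of $\F_p$. Let $\theta$ generate $Z$ over $\F_a$. For $0\le i<r$, let $\theta_i\in Z$ satisfy $\theta_i^{a^i}=\theta$. The conjugates of $\theta_0,\dots,\theta_{r-1}$ over $\F_q$ are exactly the $3r$ distinct conjugates of $\theta$ over $\F_a$. Thus the $\theta_i$ have distinct cubic minimal polynomials over $\F_q$. By the Chinese remainder theorem, for each $z\in Z$ there is a unique $\Phi_z\in\F_q[\xi]$ of degree less than $3r$ with
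\[
\Phi_z(\theta_i)=z\qquad(0\le i<r).
\]
List the elements of $\F_{a^2}$ as $y_1,\dots,y_k$, and put $\phi_j(z)=\Phi_z(y_j)$. Each $\phi_j:Z\to\F_{q^2}$ is linear over $\F_q$. Let $\Code\subseteq\F_p^Z$ be the linear code of all functions
\begin{equation}\label{eq:code}
f(z)=\sum_{j=1}^kf_j(\phi_j(z)),\qquad f_j:\F_{q^2}\to\F_p .
\end{equation}

The maps $\phi_j$ are a variant of the expanders of Guruswami, Umans and Vadhan~\cite{GUV}, and the next proof follows their polynomial method. The variant is chosen to be linear over the large field $\F_q$, as Lemma~\ref{lem:far} requires.

\begin{lemma}\label{lem:indep}
A uniformly random word of $\Code$ is uniformly distributed on any $q$ positions.
\end{lemma}
\begin{IEEEproof}
Let $c\in\F_p^Z$ be orthogonal to $\Code$ and have at most $q$ nonzero entries. We must show that $c=0$. By~\eqref{eq:code}, the entries of $c$ sum to zero on every fibre of every $\phi_j$.

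Let $\Phi_z^{(i)}$ be $\Phi_z$ with its coefficients raised to the power $a^i$. Then for $0\le i<r$,
\begin{equation}\label{eq:attheta}
\Phi_z^{(i)}(\theta)=\Phi_z(\theta_i)^{a^i}=z^{a^i}.
\end{equation}
The automorphism $\tau(x)=x^{a^{r+1}}$ acts on $\F_q$ as $x\mapsto x^a$. It fixes $\F_{a^2}$ pointwise, because $r+1$ is even. Hence
\begin{equation}\label{eq:aty}
\Phi_z^{(i)}(y_j)=\tau^i(\phi_j(z)).
\end{equation}
Write an integer $0\le l<q$ as $\sum_{i<r}l_ia^i$ with $0\le l_i<a$, and consider
\[
G_l(\xi)=\sum_{z\in Z}c_z\prod_{i<r}\Phi_z^{(i)}(\xi)^{l_i}.
\]
Its degree is less than $3r^2a\le k$. By~\eqref{eq:aty}, the product at $\xi=y_j$ is constant on the fibres of $\phi_j$. So $G_l(y_j)=0$ for all $j$, and $G_l=0$. Putting $\xi=\theta$ and using~\eqref{eq:attheta} gives $\sum_zc_zz^l=0$ for all $0\le l<q$. Vandermonde matrices are nonsingular, so $c=0$.
\end{IEEEproof}

The next lemma bounds the weight of an error by the rank of a syndrome matrix. This idea comes from error-correcting pairs~\cite{Pellikaan} and is related to Razborov's rank method~\cite{Razborov}. Here it is applied to matrix-valued words.

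\begin{lemma}\label{lem:far}
There is $b\in\F_p^Z$ with the following property. Let $g\in b+\Code$. Let $B$ and $M_{j,x}$ $(1\le j\le k,\ x\in\F_{q^2})$ be matrices of one shape over a field of characteristic $p$. Then
\[
\avg_{z\in Z}\rk\Bigl(\sum_{j=1}^kM_{j,\phi_j(z)}-g(z)B\Bigr)\ge\frac{\rk B}{343}.
\]
\end{lemma}
\begin{IEEEproof}
Identify $Z$ linearly with $\F_q^3$. Choose $H\subseteq\F_q$ of size $\lfloor q/6\rfloor\ge q/7$, and let $b$ be the indicator of $H^3$. If $g=b+f$ with $f$ as in~\eqref{eq:code}, replace $M_{j,x}$ by $M_{j,x}-f_j(x)B$. We may thus assume $g=b$. Ranks are unchanged by field extension, so we may also assume that the field contains $\F_q$.

For $v\in H^3$, let $\ell_v$ be the polynomial of degree less than $|H|$ in each variable that is $1$ at $v$ and $0$ elsewhere on $H^3$. Each product $\ell_v\ell_w$ has total degree less than $q-1$, so it sums to zero on every affine line of $\F_q^3$. The map $\phi_j$ goes from dimension three to dimension two, so each of its fibres is a disjoint union of lines. Hence the matrices
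\[
\Omega_z=\bigl(\ell_v(z)\ell_w(z)\bigr)_{v,w\in H^3}
\]
sum to zero on every fibre of every $\phi_j$. They have rank at most one, and $\sum_zb(z)\Omega_z=I$. Let $\Delta_z$ be the matrix whose rank is averaged in the statement. Then
\[
\sum_z\Omega_z\otimes\Delta_z=-I\otimes B .
\]
Taking ranks gives $\sum_z\rk\Delta_z\ge|H|^3\rk B$.
\end{IEEEproof}

Now let $m=\lceil4\log q\rceil$. Since $p+kq^2+kq^3\le q^4$, we can choose distinct addresses
\[
[\lambda],\qquad\langle j,x\rangle,\qquad[z,j]
\]
for $\lambda\in\F_p$, $1\le j\le k$, $x\in\F_{q^2}$ and $z\in Z$. They will hold the constants, the values $f_j(x)$, and the partial sums of~\eqref{eq:code}. Put $[z,0]=[0]$. For $g\in\F_p^Z$, define
\begin{align*}
P(h)&=E^*(h)+\sum_{\lambda\in\F_p}E(h;[\lambda+1],[\lambda],[1])\\
&\quad+\avg_z\sum_{j=1}^kE\bigl(h;[z,j],[z,j-1],\langle j,\phi_j(z)\rangle\bigr),\\
W_g(h)&=\avg_zE(h;[z,k],[g(z)],[0]).
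\end{align*}

\begin{theorem}\label{thm:ineq}
For every $g\in b+\Code$, the inequality
\begin{equation}\label{eq:ineq}
W_g(h)+P(h)-\tfrac1{343}h(S)\ge0
\end{equation}
holds for rank functions over every field, and hence on $\Lambda_{6m+2}$.
\end{theorem}
\begin{IEEEproof}
Take the maps $M_\alpha$ of Property~\ref{prop:read}. Put $B=M_{[1]}$ and $\kappa=\sum_\lambda E(h;[\lambda+1],[\lambda],[1])$. Adding the matrices $M_{[\lambda+1]}-M_{[\lambda]}-B$ and using~\eqref{eq:read1}, we obtain
\[
\rk(M_{[\lambda]}-\lambda B)\le\kappa\ \ (0\le\lambda<p),\qquad\rk(pB)\le\kappa .
\]
If the characteristic is not $p$, then $\rk B\le\kappa$. By~\eqref{eq:read2}, $h(S)\le E^*(h)+\kappa\le P(h)$, which implies~\eqref{eq:ineq}.

Suppose the characteristic is $p$. For each $z$,
\begin{multline*}
\sum_jM_{\langle j,\phi_j(z)\rangle}-g(z)B\\
=\bigl(M_{[z,k]}-M_{[g(z)]}\bigr)+\bigl(M_{[g(z)]}-g(z)B\bigr)\\
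-\sum_j\bigl(M_{[z,j]}-M_{[z,j-1]}-M_{\langle j,\phi_j(z)\rangle}\bigr).
\end{multline*}
By~\eqref{eq:read1}, the average rank of the right side is at most $W_g(h)+P(h)-E^*(h)$. By Lemma~\ref{lem:far} and~\eqref{eq:read2}, the average rank of the left side is at least $(h(S)-E^*(h))/343$. Since $E^*(h)\ge0$, the theorem follows.
\end{IEEEproof}

Each codeword gives a point at which these inequalities can be evaluated. For $f\in\Code$, fix a representation~\eqref{eq:code} and define a table by
\begin{gather*}
Y([\lambda])=\lambda,\qquad Y(\langle j,x\rangle)=f_j(x),\\
Y([z,j])=\sum_{l\le j}f_l(\phi_l(z)),
\end{gather*}
with zeros at unused addresses. Let $h_f$ be the function given by Property~\ref{prop:store}, and write $e(z,\lambda)=([z,k],[\lambda],[0])$. Then $P(h_f)=0$ and
\begin{equation}\label{eq:honest}
E(h_f;e(z,\lambda))=h_f(R|X_{e(z,\lambda)})=\one[f(z)\ne\lambda].
\end{equation}
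Thus $W_g(h_f)$ is the relative Hamming distance between $f$ and $g$. We will see that a small convex set containing all the $h_f$ must violate one of the inequalities~\eqref{eq:ineq} by a constant. This leads to the main result.

\begin{theorem}\label{thm:main}
For every prime $p$ there is $\nu_0$ such that, whenever $\nu=\min\{n,\varepsilon^{-1/5}\}\ge\nu_0$,
\[
2^{2^{\nu/150}}<s_p(n,\varepsilon)\le(2+1/\varepsilon)^{2^n}.
\]
In particular, $s_p(n,\varepsilon)=2^{2^{\Theta(n)}}$ for $2^{-2^n}\le\varepsilon\le n^{-5}$.
\end{theorem}
\begin{IEEEproof}
The upper bound is Proposition~\ref{prop:grid}. The lower bound is proved in Section~\ref{sec:proof}.
\end{IEEEproof}

Taking $\varepsilon=(\log n)^{-6}$ shows that even this accuracy is beyond all bounds of size $2^{\mathrm{poly}(n)}$. The theorem also limits the two usual ways of tightening the Ingleton-LP bound.

\begin{corollary}
Let $n$ be large in terms of $p$, and let $K\supseteq\Lambda_n(\F_p)$ be $n^{-5}$-accurate for $\Lambda_n$.
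\begin{enumerate}
\item Suppose $K$ is obtained by substituting subsets of $\N$ into $M$ linear inequalities on at most $t$ variables each. Then $\log M+nt>2^{n/150}$.
\item Suppose $K$ is an intersection of $M$ programs, each of which adjoins at most $t$ auxiliary elements and imposes linear equations and the Ingleton inequalities. Then $\log M+4(n+t)>2^{n/150}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The sizes are at most $M2^{nt}$ and $M16^{n+t}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The \emph{positive semidefinite rank} $\rk_{\mathrm{psd}}M$ of a nonnegative matrix $M$ is the least order of real positive semidefinite matrices $A_x,B_y$ with $M_{xy}=\operatorname{tr}(A_xB_y)$. The \emph{nonnegative rank} is defined in the same way with diagonal matrices. We use two known results. The first is the factorization theorem~\cite{Yannakakis,GPT}, in the form of~\cite[Theorem~2.4]{PP}.

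\begin{fact}\label{fact:factor}
Let $K$ have size at most $s$. Take finitely many points $h_y\in K$ and affine functions $L_x$ that are nonnegative on $K$. Then the matrix $(L_x(h_y))$ has positive semidefinite rank at most $s+1$. If $K$ is given by a linear program with $s$ inequalities, the nonnegative rank is at most $s+1$.
\end{fact}

A random string is \emph{$t$-wise uniform} if any $t$ of its coordinates are jointly uniform. For a function $F$ on $\{-1,1\}^J$, let $(\mathsf{T}_\rho F)(\omega)$ be the expected value of $F$ after each coordinate of $\omega$ is flipped independently with probability $(1-\rho)/2$. The second result is due to Pelleriti and Pokutta~\cite[Main Theorem~1]{PP}, and continues the work in~\cite{LRS,KMR,KL}.

\begin{fact}\label{fact:pp}
There are absolute constants $c_1,c_2>0$ with the following property. Let $x$ and $y$ be uniform on finite sets, and let the strings $\chi(x),\psi(y)\in\{-1,1\}^J$ both be $2d$-wise uniform, where $d\ge1$. Let $M_{xy}=F_y(\chi(x))\in[0,1]$, where each $F_y$ is a polynomial of degree at most $d$. If
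\[
\avg_y\,(\mathsf{T}_{\rho^2}F_y)(\psi(y))\le-\zeta
\]
for some $0<\rho<1$ and $\zeta>0$, then
\[
\zeta\exp\bigl(c_1d(1-\rho)^{3/2}\bigr)\le c_2(\rk_{\mathrm{psd}}M)^2 .
\]
\end{fact}

\subsection{A small set approaches the coset}

The following argument extends the shifted Hamming matrix example of~\cite{PP} from bits to symbols in $\F_p$.

\begin{proposition}\label{prop:coset}
Let $r$ be large in terms of $p$. Let $K'$ have size at most $2^{q^{1/5}}$ and contain a point $h_f$ for each $f\in\Code$. For $z\in Z$ and $\lambda\in\F_p$, let $v_{z,\lambda}$ be an affine function that takes values in $[0,1]$ on $K'$ and satisfies $v_{z,\lambda}(h_f)=\one[f(z)\ne\lambda]$. Then there are $g\in b+\Code$ and $h\in K'$ with
\[
\avg_zv_{z,g(z)}(h)<q^{-1/2}.
\]
\end{proposition}
\begin{IEEEproof}
Put $\eta=q^{-1/2}$, and suppose that all these averages are at least $\eta$. Let $l=\lceil\log(4p/\eta)\rceil$. Split $\{-1,1\}^l$ into ordered classes $\Sigma_\lambda$ $(\lambda\in\F_p)$ of equal size and a remainder $\Sigma_\bot$ of size less than $p$. A uniform word lies in $\Sigma_\bot$ with probability at most $\eta/4$.

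For a word $w\in\Sigma_\bot$, put $\mathrm{enc}(\lambda,w)=w$. For any other $w$, let $\mathrm{enc}(\lambda,w)$ be the word whose position in $\Sigma_\lambda$ is the position of $w$ in its own class. If $\lambda$ and $w$ are independent and uniform, then $\mathrm{enc}(\lambda,w)$ is uniform.

Index the rows by $x=(g,w)$ and the columns by $y=(f,w')$. Here $g\in b+\Code$, $f\in\Code$, and $w,w'$ each assign a word to every $z\in Z$. Define
\begin{align*}
\chi(x)&=(\mathrm{enc}(g(z),w_z))_{z\in Z},\\
\psi(y)&=(\mathrm{enc}(f(z),w'_z))_{z\in Z},\\
F_y(\omega)&=\avg_z\one[\omega_z\notin\Sigma_{f(z)}]-\eta .
\end{align*}
By Lemma~\ref{lem:indep}, both strings are $2d$-wise uniform with $d=\lfloor q/2\rfloor$. Each $F_y$ has degree at most $l\le d$.

Let $L_x$ be obtained from $\avg_zv_{z,g(z)}-\eta$ by replacing $v_{z,g(z)}$ with $1$ whenever $w_z\in\Sigma_\bot$. By our supposition, $L_x\ge0$ on $K'$. Moreover,
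\[
M_{xy}=F_y(\chi(x))=L_x(h_f)\in[0,1].
\]
Fact~\ref{fact:factor} gives $\rk_{\mathrm{psd}}M\le2^{q^{1/5}}+1$.

Let $\rho=1-\eta/(4l)$. The noise $\mathsf{T}_{\rho^2}$ alters a given word with probability at most $l(1-\rho)=\eta/4$. Before the noise, the $z$th word of $\psi(y)$ lies in $\Sigma_{f(z)}$ unless $w'_z\in\Sigma_\bot$. Hence
\[
\avg_y\,(\mathsf{T}_{\rho^2}F_y)(\psi(y))\le\frac\eta4+\frac\eta4-\eta=-\frac\eta2 .
\]
By Fact~\ref{fact:pp}, $\log\rk_{\mathrm{psd}}M$ is at least of order $q^{1/4}/(\log q)^{3/2}$. For large $r$ this is a contradiction.
\end{IEEEproof}

\subsection{Choice of parameters}\label{sub:param}

Since $3r^2\le a<3pr^2$, we have $\log q\sim2r\log r$ and $6m+6\sim24\log q$ as $r\to\infty$. Choose the largest odd $r$ with $6m+6\le\nu$. Then $\log q\sim\nu/24$ and $r=o(\nu)$. Also $k=O(r^4)$. For large $\nu$, it follows that
\begin{equation}\label{eq:param}
q\ge2^{\nu/25},\qquad m(k+p+2)=o(\nu^5),
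\end{equation}
and therefore
\begin{equation}\label{eq:budget}
2^{2^{\nu/150}}+16^\nu\le2^{q^{1/5}}.
\end{equation}

\subsection{A point far from the cone}\label{sub:far}

Let $K\supseteq\Lambda_n(\F_p)$ have size at most $2^{2^{\nu/150}}$. Place the $6m+2$ elements of Section~\ref{sec:three} in $\N$. Extend each $h_f$ by assigning the zero subspace to the other elements. Let $K'$ be the intersection of $K\cap\GIn_n$ with the affine hull of the $h_f$.

On this affine hull the other elements do not affect any value of $h$. So at most $16^\nu$ Ingleton inequalities are needed, and $K'$ has size at most $2^{q^{1/5}}$ by~\eqref{eq:budget}. Every affine equation satisfied by all the $h_f$ holds on $K'$. In particular, for $h\in K'$,
\begin{gather*}
h(S)=h(R)=1,\quad h(\N)=12m+1,\quad P(h)=0,\\
E(h;e(z,\lambda))=h(R|X_{e(z,\lambda)}).
\end{gather*}
Call the last quantity $v_{z,\lambda}(h)$. It lies in $[0,1]$ by the basic inequalities. By~\eqref{eq:honest} and Proposition~\ref{prop:coset}, there are $g\in b+\Code$ and $h\in K'$ with $W_g(h)<q^{-1/2}$. For large $\nu$, the left side of~\eqref{eq:ineq} is then below $-1/400$ at $h$. By Theorem~\ref{thm:ineq}, it is nonnegative at every $h'\in\Lambda_n$.

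The absolute values of the coefficients sum to at most $19$ in $D$, $76$ in $E$, and $38$ in $E^*$. In~\eqref{eq:ineq} they therefore sum to at most $76(k+p+2)$. Consequently, every $h'\in\Lambda_n$ satisfies
\[
\max_A\frac{|h(A)-h'(A)|}{h(\N)}\ge\frac1{30400(k+p+2)(12m+1)}.
\]
By~\eqref{eq:param}, the right side exceeds $\nu^{-5}\ge\varepsilon$ when $\nu$ is large. Thus $K$ is not $\varepsilon$-accurate for $\Lambda_n$, and Theorem~\ref{thm:main} is proved.

\section{Networks and Entropy Functions}\label{sec:five}

\subsection{Bounds for linear network codes}

We consider networks of the following form. There are independent sources with integer rates. Each \emph{coded link} has a capacity and carries a function of a specified set of sources. Each sink hears some sources and coded links, and demands one source. Some sinks also have their own \emph{direct link} from a node that knows all the sources. In a linear code of block length $L$ over a finite field, a source of rate $\rho$ consists of $\rho L$ symbols, all maps are linear, and decoding is exact.

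Let $\N$ consist of the sources and coded links. A set $K\subseteq\mathcal{F}_n$ \emph{admits} an assignment of capacities to the direct links if some $h\in K\cap\GIn_n$ satisfies the usual constraints:
\begin{enumerate}
\item the sources are independent and have the given rates;
\item each coded link is determined by its sources and respects its capacity;
\item at each sink, $h(\text{demand}\,|\,\text{what it hears})$ is at most the capacity of its direct link, or zero if it has none.
\end{enumerate}
Direct links are thus not counted among the $n$ variables. For a given linear code nothing is lost by this, since the quantity in 3) is exactly the least rate at which a direct link completes the decoding.

\begin{theorem}\label{thm:net}
Let $n$ be large in terms of $p$, and let $K\supseteq\Lambda_n(\F_p)$ have size at most $2^{2^{n/150}}$. There is a network of this form, with $|\N|=n$ and $2^{O(n)}$ sinks, such that
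\begin{enumerate}
\item $K$ admits direct link capacities whose average is less than $2^{-n/50}$;
\item every linear code, over any finite field, has average rate at least $1/400$ on the direct links, even if it exceeds the capacity of each coded link by $n^{-5}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Choose parameters as in Section~\ref{sub:param} with $\nu=n$. The sources are $S,U$ of rate $1$ and $T_1,T_2,T_3$ of rate $4m$. The link $X_{ij\sigma}$ has capacity $4$ and depends on $S,T_i$. The link $R$ has capacity $1$ and depends on all sources. Add unused links of capacity zero so that $|\N|=n$. For $g\in b+\Code$, the network has the following sinks.
\begin{itemize}
\item For each $i$ and $\alpha$, a sink hears $S,X^i_\alpha$ and demands $T_i$.
\item One sink hears $X_{e^*},R,U$ and demands $S$.
\item For each triple $e$ such that $D(h;e)$ occurs in $P$ or $W_g$, a sink hears $X_e,R$ and demands $U$.
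\end{itemize}
Only the sinks of the triples $e(z,g(z))$ have direct links.

For $f\in\Code$, take the random variables that define $h_f$ in the proof of Property~\ref{prop:store}, including the $T_i$. Adjoin an independent uniform $U\in V$, and replace $R$ by $R+U$. The resulting $\tilde h_f\in\Lambda_n(\F_p)$ satisfies constraints 1) and 2), with equality in the capacities. It also serves the first two kinds of sink. By~\eqref{eq:reveal},
\[
\tilde h_f(U|X_eR)=h_f(R|X_e)\quad\text{for every }e .
\]
So, for every $g$, all sinks without direct links are served. Form $K'$ from the $\tilde h_f$ as in Section~\ref{sub:far}. All the equations just listed hold on $K'$. Apply Proposition~\ref{prop:coset} with $v_{z,\lambda}(h)=h(U|X_{e(z,\lambda)}R)$. It yields $g$ and admitted capacities of average less than $q^{-1/2}\le2^{-n/50}$.

Now take a linear code for this network with excess $\varepsilon=n^{-5}$, and let $h$ be its rank function divided by the block length. Let $c_e$ be the direct rate at the sink of $e$, taken as zero if it has no direct link. The function $\bar h(A)=h(A|U)$ is again a multiple of a rank function. It agrees with $h$ on subsets of $SX^1X^2X^3$, and the $X^i$ are conditionally independent given $S$. The first kind of sink gives $h(SX^i_\alpha)=1+4m$. Hence $I_h(S;X^i_\alpha)\le m\varepsilon$, and $\delta(\bar h;e)\le3m\varepsilon$. At the third kind of sink,
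\begin{align*}
\bar h(R|X_e)&=h(R|X_e)-h(U|X_e)+h(U|X_eR)\\
&\le(1+\varepsilon)-1+c_e .
\end{align*}
Thus $D(\bar h;e)\le c_e+4m\varepsilon$. The second kind of sink gives $\bar h(S|X_{e^*}R)=0$. Applying Theorem~\ref{thm:ineq} to $\bar h$, we obtain
\[
\avg_zc_{e(z,g(z))}\ge\frac1{343}-16m(k+p+2)\varepsilon .
\]
By~\eqref{eq:param}, this is at least $1/400$ for large $n$.
\end{IEEEproof}

\subsection{Bounds for entropy functions}

Let $\bar\Gamma^*_n$ be the closed cone of entropy functions of $n$ random variables. Property~\ref{prop:read} and Lemma~\ref{lem:far} rely on linear algebra, and we have not extended Theorem~\ref{thm:main} to this cone. However, the stored tables give a weaker bound for linear programs.

\begin{theorem}\label{thm:ent}
There is $c>0$ such that the following holds whenever $\mu=\min\{2^{n/4},\varepsilon^{-1/3}\}$ is large enough. If $K\supseteq\Lambda_n(\F_2)$ is given by a linear program with $s$ inequalities and is $\varepsilon$-accurate for $\bar\Gamma^*_n$, then $s\ge2^{c\mu}$.
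\end{theorem}
\begin{IEEEproof}
Let $m$ now be the largest integer with $2^m\le\mu/2$. Use the $4m+3\le n$ elements $S,R_1,R_2$ and $X_{ij\sigma}$ with $i\le2$. Write
\[
A_\alpha=X^1_\alpha R_1,\quad B_\alpha=X^2_\alpha R_2,\quad S'=SX^2R_2 .
\]
For $G\subseteq\Ad$, define
\begin{multline*}
L_G(h)=h(S)+\sum_{\alpha\in G}\bigl(I_h(A_\alpha;S'|S)-I_h(A_\alpha;S'|B_\alpha)\bigr)\\
+\sum_{\alpha,\beta\in G,\ \alpha\ne\beta}I_h(A_\beta;S'|B_\alpha).
\end{multline*}

We first show that $L_G\ge0$ on $\bar\Gamma^*_n$, by the copying method of Zhang and Yeung~\cite{ZY}. Each term depends only on the law of one pair $(A_\beta,S')$. We may therefore replace the $A_\beta$ by copies that are conditionally independent given $S'$. Order $G$, and let $A_{<\alpha}$ collect the copies preceding $\alpha$. Since $B_\alpha$ is part of $S'$, the chain rule and conditional independence give
\begin{align*}
I(A_\alpha;S'|B_\alpha)&\le I(A_{<\alpha};S'|B_\alpha)+I(A_\alpha;S'|A_{<\alpha}B_\alpha)\\
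&\le\sum_{\beta<\alpha}I(A_\beta;S'|B_\alpha)+I(A_\alpha;S'|A_{<\alpha}).
\end{align*}
Sum over $\alpha\in G$. The last terms add up to $I((A_\alpha)_{\alpha\in G};S')$. By conditional independence again, this is at most $H(S)+\sum_\alpha I(A_\alpha;S'|S)$. Hence $L_G\ge0$.

For $F\subseteq\Ad$, use the random variables in the proof of Property~\ref{prop:store} with $p=2$, taking $Y_1$ to be the indicator of $F$ and $Y_2=1-Y_1$. This gives $h_F\in\Lambda_n(\F_2)$ with $h_F(S)=1$ and $h_F(\N)=8m+1$. By~\eqref{eq:reveal},
\[
I_{h_F}(A_\beta;S'|B_\alpha)=\one[\alpha,\beta\in F],\quad I_{h_F}(A_\alpha;S'|S)=0 .
\]
Therefore $L_G(h_F)=(1-|G\cap F|)^2$.

Form $K'$ from the $h_F$ as in Section~\ref{sub:far}. It is given by at most $s+16^{4m+3}$ inequalities. The absolute values of the coefficients of $L_G$ sum to at most $13\cdot4^m$, and $\varepsilon\le8^{-m}$. For large $m$, accuracy therefore implies $L_G+1\ge0$ on $K'$. Braun, Fiorini, Pokutta and Steurer~\cite[Theorem~5]{BFPS} proved that the matrix $(1-|G\cap F|)^2+1$, indexed by the subsets of an $M$-element set, has nonnegative rank $2^{\Omega(M)}$. Here $M=2^m>\mu/4$, so Fact~\ref{fact:factor} completes the proof.
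\end{IEEEproof}

Thus a linear program for $\bar\Gamma^*_n$ needs $2^{\Omega(n^{5/3})}$ inequalities at accuracy $n^{-5}$, and $2^{2^{\Omega(n)}}$ at accuracy $2^{-n}$.

\section{Conclusion}

The smallest outer bound that approximates the linear rank cone to accuracy $n^{-5}$ has size $2^{2^{\Theta(n)}}$, against about $6^n/4$ for the Ingleton inequalities. Neither new rank inequalities, nor auxiliary variables, nor semidefinite constraints can close this gap. Three questions remain. We do not know whether every fixed accuracy can be reached with size $2^{\mathrm{poly}(n)}$, whether Theorem~\ref{thm:main} holds for entropy functions, or whether an analogue of Theorem~\ref{thm:net} holds without direct links.

\end{document}
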